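# On Playing Golf With Many Balls: The Grade and Internal DLA on Groups

Claude

*Autonomous unpublished manuscript*

**Abstract**

Dumitriu, Tetali and Winkler ranked the vertices of a graph by their *grade*, a Gittins index for the problem of walking to a target. Suppose that $n$ tokens instead start at the target and walk until each has a vertex to itself, as in internal DLA. Say that the graph *has a shape* if the occupied set differs from a deterministic set in $o(n)$ vertices, on average. We prove that this can happen on groups of exponential growth. With its standard generators, $\mathbb Z\wr\mathbb Z^d$ has a shape exactly when $d\le2$, and the shape consists of the $n$ vertices of lowest grade. The standard Cayley graph of $\mathbb Z_2\wr\mathbb Z$ has no shape, even along a subsequence.

In general, a connected infinite graph of bounded degree has a shape if and only if its $n$ lowest-grade vertices have $o(n)$ boundary edges. On a Cayley graph, having a shape forces all bounded harmonic functions to be constant.

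## 1 Introduction

A bucket of $n$ golf balls is emptied onto a vertex $o$ of an infinite graph. As long as two balls share a vertex, one of them is struck, and it lands on a uniformly random neighbor. Before the first stroke you may plant flags on $n$ different vertices, and at the end you collect a dollar for each flag that has a ball beside it. Where should the flags go? Can you hope to collect nearly all $n$ dollars?

With three balls on the line $\mathbb Z$, flags at $-1,0,1$ earn $8/3$ dollars on average. In general the order of the strokes is immaterial [8], and the final occupied set $A_n$ is the cluster of *internal diffusion limited aggregation*, or internal DLA. Writing $\oplus$ for symmetric difference, we say that the graph *has a shape* if there are deterministic sets $S_n$ with
$$\mathbf E|A_n\oplus S_n|=o(n).$$
Lawler, Bramson and Griffeath [15] proved that $\mathbb Z^d$ has a shape, the Euclidean ball.

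The same ball turns up in another game of golf. Dumitriu, Tetali and Winkler [9] asked which of several tokens to move in order to bring one of them to $o$ as cheaply as possible. The answer is the token of least *grade*, and on $\mathbb Z^d$ the grade is asymptotically a function of Euclidean distance [12]. The grade is finite on every connected, locally finite graph, so it always suggests a place for the flags: the set $B_n$ of the $n$ vertices of lowest grade.

On graphs of bounded degree this advice wins nearly everything whenever any advice does, and that happens precisely when $B_n$ has a small boundary (Theorem 3.1). Thus the 3-regular tree has no shape. For Cayley graphs one might now guess that exponential growth always destroys the shape, or else that amenability always provides one.

Our main result, Theorem 6.1, shows that both guesses are wrong. It concerns a lamplighter who wanders on a grid and adjusts the lamp at his feet. For the standard generators:

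- With integer-valued lamps on $\mathbb Z$ or $\mathbb Z^2$ there is a shape, although the growth is exponential.
- With integer-valued lamps on $\mathbb Z^d$, $d\ge3$, there is none.
- With on/off lamps on $\mathbb Z$ there is none.

All these groups are amenable. The second statement comes from a fact about arbitrary Cayley graphs: a shape is possible only when all bounded harmonic functions are constant (Theorem 4.1). The third shows that this condition does not suffice.

Here is the intuition for the difference between the two kinds of lamp. The graph branches like a tree at states where the lamplighter faces untouched lamps. An on/off lamp is nearly randomized after a few visits, so these states account for a fixed fraction of the spreading of the walk, and of $B_n$. An integer lamp spreads further at every visit. On a recurrent grid the later visits contribute a divergent series, which crowds the tree-like states out.

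## 2 The Grade and the Sandpile

All our graphs are infinite, connected and simple, with vertex set $V$ and degrees at most $\kappa$. We write $\partial S$ for the set of edges with exactly one end in $S$, and $\|\cdot\|$ for the $\ell^1$ norm. Put
$$\Delta f(x)=\sum_{y\sim x}\big(f(y)-f(x)\big),\qquad 
\mathcal E(f,g)=\sum_{\text{edges }xy}\big(f(x)-f(y)\big)\big(g(x)-g(y)\big),$$
and $\mathcal E(f)=\mathcal E(f,f)$. If $f$ or $g$ has finite support, then $\mathcal E(f,g)=-\sum g\,\Delta f$.

The random walk $X_t$ crosses each incident edge at rate 1, and $\tau_S$ is its exit time from $S$. We build $A_n$ one token at a time: $A_0=\emptyset$, and $A_n$ adds to $A_{n-1}$ the first vertex outside $A_{n-1}$ visited by a fresh walk from $o$.

A move from $x$ costs the mean holding time $1/\deg(x)$. The *grade* is given by $\gamma(o)=0$ and
$$\gamma(x)=\inf_S\frac{\mathbf E_x\tau_S}{\Pr_x[X_{\tau_S}=o]},$$
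where $S$ ranges over finite sets containing $x$ but not $o$. This is the least expected cost of reaching $o$ when restarts from $x$ are free. It is finite and has finite sublevel sets [9, Theorems 6.1 and 9.1]. List the vertices in order of grade, breaking ties in any fixed way, and let $B_n$ consist of the first $n$.

We need a fractional version of $B_n$, the *divisible sandpile* [17, 3]. For each finitely supported $\sigma\ge0$ there is a unique finitely supported $u\ge0$, called the *odometer*, such that
$$\mu:=\sigma+\Delta u\le1,\qquad \mu=1\ \text{ wherever } u>0 .$$
Then $\mu\ge0$ and $\|\mu\|=\|\sigma\|$. By the maximum principle, $u$ is the least non-negative function with $\sigma+\Delta u\le1$. When $\sigma=m\delta_o$ we write $u_m$ and $\mu_m$, and put $D_m=\{u_m>0\}$.

**Lemma 2.1.** *Let $m>1$, $t\ge1$ and $n\ge2$.*

(a) *$D_m=\{x:\gamma(x)<u_m(o)\}$. Hence $D_m=B_k$ for some $k$ with $m/(\kappa+1)\le k\le m$.*

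(b) *$u_{tm}\ge tu_m$, and $D_{tm}$ contains every $x$ with $\mu_m(x)>1/t$.*

(c) *If $0<\varepsilon\le\frac12$ and $\|\mu_n-1_S\|\le\varepsilon^2n$, then $|S\oplus B_n|\le7\varepsilon n$.*

*Proof.* Since $\Delta u_m\le1$, optional stopping gives
$$u_m(x)\ge u_m(o)\Pr\nolimits_x[X_{\tau_S}=o]-\mathbf E_x\tau_S,$$
with equality when $x\in S=D_m\setminus\{o\}$. This identifies $D_m$. The bounds on $k$ hold because $\mu_m$ equals 1 on $D_m$ and is supported on $D_m$ and its neighbors.

Minimality of $u_m$ gives $u_m\le u_{tm}/t$. If $u_{tm}(x)=0$, it follows that $1\ge\mu_{tm}(x)\ge t\mu_m(x)$. This proves (b).

In (c), all but at most $\varepsilon n$ vertices of $S$ have $\mu_n>1-\varepsilon$. These lie in $D_{n/(1-\varepsilon)}$, which has at most $2\varepsilon n$ vertices outside $B_n$. Thus $|S\setminus B_n|\le3\varepsilon n$, while $|S|\ge n-\varepsilon^2n$. □

A movement of sand can be imitated, on average, by tokens.

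**Lemma 2.2.** *Let $\sigma,\rho,w\ge0$ be finitely supported, with $\rho=\sigma+\Delta w$. Whenever a token starts or arrives at $x$, stop it with probability $\rho(x)/(\rho(x)+\deg(x)w(x))$, interpreted as $1$ if $w(x)=0$. If $\sigma(x)$ tokens start at each $x$, the expected number that stop at $y$ is $\rho(y)$.*

*Proof.* The function $a=\rho+\deg\cdot\, w$ satisfies $a(x)=\sigma(x)+\sum_{y\sim x}w(y)$. This is the linear system for the expected numbers of visits. Its solution is unique, because the walk eventually leaves the support of $w$. □

Finally, we need sand that leaks out of a finite set $B$. Given $f:B\to\mathbb R$, there is a $w\ge0$, vanishing off $B$, such that
$$f+\Delta w\le0\ \text{ on }B,\qquad\text{with equality wherever }w>0.\tag{1}$$
To find it, minimize $\frac12\mathcal E(w)-\sum_B fw$. Call $\Lambda=-\sum_B\Delta w$ the *leak*. Let $\Psi_B$ be the set of functions $\psi:V\to[0,1]$ which equal 1 off $B$ and satisfy $\Delta\psi\ge0$ on $B$.

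**Lemma 2.3.** *There is a $\psi\in\Psi_B$ with $\Lambda=\sum_B\psi f$.*

*Proof.* Take $\psi$ harmonic on $\{w>0\}$, zero on the rest of $B$, and 1 off $B$. Then $\sum_V\psi\Delta w=\sum_Vw\Delta\psi=0$, so $\sum_B\psi\Delta w=-\Lambda$. Also $\sum_B\psi(f+\Delta w)=0$ by (1). □

## 3 Shapes and Boundaries

**Theorem 3.1.** *On a graph of bounded degree, let $n$ run through any infinite set of positive integers. The following are equivalent:*

1. *$\mathbf E|A_n\oplus S_n|=o(n)$ for some deterministic sets $S_n$;*
2. *$|\partial B_n|=o(n)$;*
3. *$|A_n\oplus B_n|=o(n)$ almost surely.*

We prove this with three lemmas. The first shows that a small boundary suffices.

**Lemma 3.2.** $\mathbf E|A_n\oplus B_n|\le12\,n^{3/4}|\partial B_n|^{1/4}$.

*Proof.* Put $B=B_n$ and $b=|\partial B|$. We may assume $n\ge2$ and $b\le n$.

Give each vertex a stack of independent random instructions, to be used by successive tokens leaving it. Tokens which leave $B$ are frozen and called *lost*. A move is *legal* if it is made from a vertex holding at least two tokens. Legal moves never vacate a vertex, and we may build $A_n$ by first making all possible legal moves in $B$ [8]. So $|A_n\setminus B|$ is at most the number of tokens lost in legal play.

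Now allow lone tokens to move too. Any play that ends with at most one token on each vertex of $B$ uses every instruction that legal play uses. Indeed, the first vertex at which legal play tried to go further would have sent as many tokens, and received no more, so it would hold at most one. It therefore suffices to find some play that loses few tokens.

We play in rounds. At the start of round $j\ge0$, let $f_j+1$ be the numbers of tokens on the vertices of $B$, and let $k_j=\|f_j^+\|$ be the number of surplus tokens. Take $w_j$ as in (1), with leak $\Lambda_j$, and put $\rho_j=f_j^++\Delta w_j$. Then $\rho_j\ge0$ everywhere, and $\rho_j\le f_j^-\le1$ on $B$.

Move the surplus tokens independently by the rule of Lemma 2.2, and let $\zeta_j(x)$ be the number that stop at $x$. Given the past, the expected loss in this round is $\Lambda_j$. On $B$ we have
$$f_{j+1}=\zeta_j-f_j^-\le\zeta_j-\rho_j.\tag{2}$$
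Within $B$, tokens stop only at vertices that were empty when the round began, and there
$$\mathbf E(\zeta_j-1)^+\le\rho_j-1+e^{-\rho_j}\le\rho_j/2 .$$
Hence $\mathbf Ek_j\le2^{-j}n$, and play ends almost surely. Since $D_n\subset B$ we may take $w_0=u_n$, which gives $\Lambda_0=\mu_n(V\setminus B)\le b$.

It remains to bound the later leaks. Put $\theta=b/n$, and give the functions supported on $B$ the Hilbert norm $|\varphi|_H^2=\mathcal E(\varphi)+\theta\sum\varphi^2$. If $\psi\in\Psi_B$ and $\varphi=1-\psi$, then
$$\mathcal E(\varphi)=\sum_B\varphi\,(-\Delta\varphi)\le\sum_B(-\Delta\varphi)\le b,$$
so $|\varphi|_H^2\le2b$. For any $\varphi$ supported on $B$, telescoping $\varphi^2$ along an infinite self-avoiding path from $x$ gives
$$\varphi(x)^2\le2\Big(\mathcal E(\varphi)\sum\varphi^2\Big)^{1/2}\le\theta^{-1/2}|\varphi|_H^2 .$$
Thus each $\delta_x$ has squared dual norm at most $\theta^{-1/2}$. Given the past, $\zeta_j-\rho_j$ is a sum of $k_j$ independent centered point masses, so its expected squared dual norm is at most $k_j\theta^{-1/2}$. Its sum over $B$ has mean zero. Lemma 2.3 and (2) now yield
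$$\mathbf E\Lambda_{j+1}\le\mathbf E\sup_{\psi\in\Psi_B}\sum_B\psi\,(\zeta_j-\rho_j)\le\big(2b\,\theta^{-1/2}\,2^{-j}n\big)^{1/2}=2^{(1-j)/2}n^{3/4}b^{1/4}.$$
The total expected loss is at most $b+5n^{3/4}b^{1/4}$, and $|A_n\oplus B|=2|A_n\setminus B|$. □

The other two lemmas describe the sets that have a reasonable chance of being the cluster. In both, $S$ is a connected set of $n$ vertices containing $o$.

**Lemma 3.3.** $\Pr[A_n=S]\le\exp\big(-\|\mu_n-1_S\|^2/(2n)\big)$.

*Proof.* Apply (1) and Lemma 2.3 with $B=S$ and $f=n\delta_o-1$, so that $\Lambda=n\psi(o)-\sum_S\psi$. The maximum principle gives $w\le u_n$. Considering separately the vertices with $u_n>0$ and those with $u_n=0$, we get $\mu_n\ge n\delta_o+\Delta w$ on $S$. Hence $\|\mu_n-1_S\|=2\mu_n(V\setminus S)\le2\Lambda$.

Let $Y_i$ be the value of $\psi$ at the $i$th vertex added if $A_{i-1}\subset S$, and let $Y_i=1$ otherwise. Then $Y_i\in[0,1]$, and its conditional mean given the past is at least $\psi(o)$. If $A_n=S$ then $\sum Y_i=n\psi(o)-\Lambda$. By the Azuma–Hoeffding inequality this has probability at most $e^{-2\Lambda^2/n}$. □

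**Lemma 3.4.** *For each $\varepsilon>0$ there is a $c>0$ such that, for large $n$, $|\partial S|\ge\varepsilon n$ implies $\Pr[A_n=S]\le e^{-cn}$.*

*Proof.* Put $R=\lceil2\kappa/\varepsilon\rceil$. Call a token *exposed* once it stands at the start of a path of at most $2R+2$ steps which ends outside $S$ and whose other vertices are all occupied. An exposed token follows such a path with conditional probability at least $\kappa^{-2R-2}$, and then $A_n\ne S$. So it suffices to show that when $A_n=S$, at least $\varepsilon n/(2\kappa)$ tokens were exposed.

Join each vertex of $A_n\setminus\{o\}$ to its *parent*, the vertex from which it was first entered. This gives a spanning tree of $S$. At least $\varepsilon n/\kappa$ vertices of $S$ have a neighbor outside $S$. Call such a vertex $x$ *late* if another such vertex $y$, added earlier, lies within tree distance $2R$.

Those which are not late have disjoint tree balls of radius $R$, so for $n>R$ there are at most $n/R$ of them. If $x$ is late, the tree path from its parent to $y$ consists of vertices added before $x$. The token that settled at $x$ was therefore exposed by the time it left that parent for $x$. □

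*Proof of Theorem 3.1.* Suppose two clusters are nested and differ by one vertex. If both are grown with the same walks, they remain nested and differ by one vertex. Consequently the Doob martingale of $|A_n\setminus B_n|$ has increments at most 1 in absolute value. Lemma 3.2, the Azuma–Hoeffding inequality and the Borel–Cantelli lemma show that statement 2 implies statement 3. Clearly 3 implies 1.

Assume statement 1. For some $\delta_n\to0$, we have $|A_n\oplus S_n|\le\delta_nn$ with probability tending to 1. A connected $n$-set containing $o$ can be explored from $o$ with at most $(\kappa+1)n$ membership questions. It is determined by the list of questions whose answers differ from those for $S_n$. So only $e^{o(n)}$ such sets lie within $\delta_nn$ of $S_n$, and one of them, $S$, has $\Pr[A_n=S]\ge e^{-o(n)}$.

Lemmas 3.3 and 2.1(c) give $|S\oplus B_n|=o(n)$, and Lemma 3.4 gives $|\partial S|=o(n)$. Statement 2 follows. □

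*Remark 3.5.* Statement 2 is equivalent to $\sum_{x\sim y}|\mu_n(x)-\mu_n(y)|=o(n)$. One direction follows from $\|\mu_n-1_{B_n}\|\le2|\partial B_n|$. For the other, every vertex with $0<\mu_n<1$ has a neighbor with $\mu_n=1$. So $\mu_n$ is within $o(n)$ of the indicator of its support, and Lemma 2.1(c) applies.

## 4 The Grade and the Liouville Property

Now let the graph be the Cayley graph of a finitely generated infinite group, with $o$ the identity and edges given by right multiplication. By Remark 3.5, it has a shape exactly when $\mu_n/n$ is asymptotically invariant under right translations.

Left translations move the target, and they detect something different. A graph is called *Liouville* if all its bounded harmonic functions are constant.

**Theorem 4.1.** *For every such Cayley graph:*

(a) *it is Liouville if and only if $\|\mu_m-\mu_m(s^{-1}\,\cdot)\|=o(m)$ for every group element $s$;*

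(b) *if it has a shape, then it is Liouville.*

We use two results of Kaimanovich and Vershik [14]. Let $\nu_k$ be the law of the lazy walk after $k$ steps from $o$. On a Liouville Cayley graph, $\|\nu_k-\nu_k(s^{-1}\,\cdot)\|\to0$ for each $s$. On a non-Liouville one, the discrete-time simple random walk satisfies $-\frac1k\log p_k(X_0,X_k)\to h$ almost surely, for a constant $h>0$.

*Proof.* (a) If $\phi$ is harmonic, then $\sum\phi\mu_m=m\phi(o)$. So asymptotic left invariance forces $\phi(s)=\phi(o)$ when $\phi$ is bounded.

For the converse, consider sandpiles $\mu=\sigma+\Delta u$ and $\mu'=\sigma'+\Delta u'$, and put $U=\{u>u'\}\cup\{\mu>\mu'\}$. On $U$ we have $u\ge u'$ and $\mu\ge\mu'$, and off $U$ we have $u\le u'$. Hence $\sum_U\Delta(u-u')\le0$, which gives $\|(\mu-\mu')^+\|\le\|(\sigma-\sigma')^+\|$. By symmetry,
$$\|\mu-\mu'\|\le\|\sigma-\sigma'\|.\tag{3}$$

Write $\nu_k=\delta_o+\Delta\varphi$, where $\varphi=\frac1{2\kappa}\sum_{j<k}\nu_j$. With $Q=I+\Delta/(2\kappa)$ we have $u_m\ge Qu_m+(m\delta_o-1)/(2\kappa)$. Iterating,
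$$u_m\ge m\varphi+\frac{m\nu_k-k-1}{2\kappa}.$$
Since $\nu_k>0$ on the support of $\varphi$, this gives $u_m\ge m\varphi$ for large $m$. Then $u_m-m\varphi$ is the odometer of $m\nu_k$, and the resulting sandpile is again $\mu_m$. By (3),
$$\|\mu_m-\mu_m(s^{-1}\,\cdot)\|\le m\,\|\nu_k-\nu_k(s^{-1}\,\cdot)\|$$
for large $m$. Let $k\to\infty$.

(b) Put $T(m)=\|u_m\|/m$ and $t_m(x)=\mathbf E_x\tau_{D_m}$. The function $u_{2m}-2u_m$ is non-negative and has Laplacian $-1$ on $D_m$, so it is at least $t_m$. If there is a shape, then $|\partial D_m|=o(m)$ while $|D_m|\ge m/(\kappa+1)$. Most of $D_m$ is then far from its complement, and
$$T(2m)-T(m)\ge\|t_m\|/(2m)\to\infty .$$
Thus $T(2^j)/j\to\infty$. On the other hand $\|u_m\|=\sum t_m(-\Delta u_m)\le m\,t_m(o)$, so $T(m)\le t_m(o)$.

If the graph is not Liouville, take $k=\lceil(4/h)\log m\rceil$. From any starting point, the walk is in $D_m$ after $k$ steps with probability at most $o(1)+me^{-hk/2}\le\frac12$. Hence $t_m(o)=O(\log m)$, a contradiction. □

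## 5 The Grade and Earlier Shape Theorems

Internal DLA is known to follow the divisible sandpile on several spaces, including $\mathbb Z^d$ [15, 17], the Sierpinski gasket [6] and mated-CRT maps [3]. Chen and Kudler-Flam [7] discuss the folklore question of how widely such growth models share a shape.

On groups, Blachère [1] obtained inner and outer bounds in the case of polynomial growth. For exponential growth, the closest earlier work is that of Blachère and Brofferio [2]; see also Huss [11] for non-amenable graphs. They trap the cluster between two balls of the Green metric whose radii are asymptotically equal. The volumes of those balls need not be comparable, so this does not locate the cluster to within $o(n)$ vertices. Their theorem applies to regular trees, and to the groups on both sides of Theorem 6.1. We know of no earlier group of exponential growth with a shape in the present sense.

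Several of our tools are borrowed. The link between obstacle problems and optimal stopping is classical, and is applied to sandpiles in [4]. Lemma 2.2 is a discrete Skorokhod embedding, related to Rost's filling scheme [19]. The comparison with legal play is the least action principle; see [18]. Martingales like the one in Lemma 3.3 are central to [13]. The last count in Section 6.3 adapts Caffarelli's estimate for the size of a free boundary [5].

## 6 Grades and Lamplighters

Let $H$ be $\mathbb Z$ or $\mathbb Z_2$, and let $d\ge1$. A vertex of $H\wr\mathbb Z^d$ is a pair $x=(\eta,z)$. Here $z\in\mathbb Z^d$ is the *position* of the lamplighter, and $\eta:\mathbb Z^d\to H$ is a finitely supported configuration of *lamps*. In the standard Cayley graph, an edge either moves $z$ to a neighboring site or changes $\eta(z)$ by $\pm1$. The target is $o=(0,0)$.

**Theorem 6.1.** *For the standard Cayley graphs:*

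(a) *$\mathbb Z\wr\mathbb Z^d$ has a shape if and only if $d\le2$. In that case $|A_n\oplus B_n|=o(n)$ almost surely.*

(b) *On $\mathbb Z_2\wr\mathbb Z$ there is a $c>0$ such that $\mathbf E|A_n\oplus S|\ge cn$ for all large $n$ and all deterministic sets $S$.*

For $d\ge3$ the position is transient, so the lamp at the origin has a final value. The probability that this value is positive is a non-constant bounded harmonic function. Theorem 4.1 therefore settles the negative half of (a).

Since $\mathbb Z_2\wr\mathbb Z$ is Liouville [14], part (b) needs a different argument. We give it first.

### 6.1 On/Off Lamps

By Theorem 3.1, applied to subsequences, it suffices to prove that $|\partial B_n|\ge cn$ for large $n$.

Call $(\eta,z)$ a *tip* if $z\ne0$ and all the lamps from $z$ outward, away from 0, are off. A tip has two children, both tips, obtained by leaving or flipping the current lamp and then stepping outward. Different tips have different children. So if $B_n$ contains $t$ tips, at least $t$ of their children lie outside $B_n$, and $|\partial B_n|\ge t/3$. We will find $cn$ tips in $D_n\subset B_n$.

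Let $L$ be the largest integer with $768\,L2^L\le n$. Let $\tau$ be the first time at which the lamplighter has visited $L$ sites. Then $X_\tau$ is a tip.

**Lemma 6.2.** $\Pr[X_\tau\in D_n]\ge\frac12$.

*Proof.* Let $S$ consist of those $(\eta,z)$ for which, for some $0\le j<L$, there is an interval of $L-j$ sites containing $0$, $z$ and the support of $\eta$, with $z$ at distance less than $8(j+1)^2$ from one of its ends. Then
$$|S|\le\sum_{j\ge0}L\,2^{L-j}\cdot16(j+1)^2=192\,L2^L\le n/4 .$$

When his range first has $L-j$ sites, the lamplighter is at one of its ends. He retreats $8(j+1)^2$ steps before passing that end with probability less than $1/(8(j+1)^2)$. Summing over $j$, the walk stays in $S$ through time $\tau$ with probability at least $\frac34$.

Apply to the same walk the stopping rule of Lemma 2.2 for $\mu_n=n\delta_o+\Delta u_n$. The stopping place has law $\mu_n/n$, so it lies in $S$ with probability at most $\frac14$. With probability at least $\frac12$, then, the rule lets the walk reach $X_\tau$ and move on. This requires $u_n(X_\tau)>0$. □

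**Lemma 6.3.** $\sum_x\Pr[X_\tau=x]^2\le C/(L2^L)$.

*Proof.* Consider a final position $z>0$; negative ones are symmetric. The range is then $[z-L+1,z]$. The lamplighter must reach its left end, and from there hit $z$ before $z-L$. This second leg has probability $1/L$, so each final position has probability at most $1/L$.

Condition on $z$, and relabel $z-L,\dots,z$ as $0,\dots,L$. Let $\ell_i$ be the time spent at site $i$. Given these times, the lamps $1,\dots,L-1$ are independent, with $\mathbf E(-1)^{\eta(i)}=e^{-2\ell_i}$. By Parseval's identity, two independent copies of the lamps agree with probability
$$2^{1-L}\sum_{T\subset\{1,\dots,L-1\}}\Big(\mathbf E\,e^{-2\sum_{i\in T}\ell_i}\Big)^2 .$$
We must show that the sum is bounded. Counting only the second leg increases each term.

Let $T=\{t_1<\dots<t_r\}$ with $r\ge1$, and let $g_0,\dots,g_r$ be the gaps in the sequence $0,t_1,\dots,t_r,L$. For the second leg the expectation is $L\phi(1)$, where
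$$\phi(0)=0,\qquad\phi(L)=1,\qquad\phi(i+1)+\phi(i-1)-2\phi(i)=2\cdot1_T(i)\,\phi(i).$$
The function $\phi$ is convex and increasing, and its slope after $t_j$ is at least $2\phi(t_j)$. Hence
$$L\phi(1)\le\frac{L}{g_0\prod_{j=1}^r(1+2g_j)} .$$
The largest gap is at least $L/(r+1)$ and is determined by the others. Since $\sum_{g\ge1}g^{-2}<2$ and $\sum_{g\ge1}(1+2g)^{-2}<\frac14$, the sets of size $r$ contribute at most $2(r+1)^34^{1-r}$. This is summable in $r$. □

By these two lemmas and the Cauchy–Schwarz inequality, $D_n$ contains at least $L2^L/(4C)\ge cn$ tips. This proves Theorem 6.1(b). □

### 6.2 Integer Lamps: The Green Function

From now on the graph is $\mathbb Z\wr\mathbb Z^d$ with $d\le2$, and $\kappa=2d+2$. Let $G(x)$ be the expected time that the walk from $o$ spends at $x$. As on any transient Cayley graph, $G$ tends to 0 at infinity, $-\Delta G=\delta_o$, and the values of $G$ at neighboring vertices differ by a factor of at most $\kappa$.

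Given the trajectory of the lamplighter, the lamps are independent. A lamp at which he has spent time $\ell$ has value $a$ with probability $e^{-2\ell}I_{|a|}(2\ell)$, where $I_\nu$ is the modified Bessel function. The Hartman–Watson theorem [10, 20] states that for each $r>0$ there is a probability measure $\pi_r$ on $(0,\infty)$ with
$$I_{|\nu|}(r)=I_0(r)\int e^{-s\nu^2/2}\,\pi_r(ds)\qquad\text{for all real }\nu.\tag{4}$$
In particular, $G$ is non-increasing in the absolute value of each lamp.

Fix distinct offsets $v_1,v_2,v_3\in\mathbb Z^d$; constants in this subsection may depend on them. Put
$$\xi(\eta,z)=\big(\eta(z+v_1),\eta(z+v_2),\eta(z+v_3)\big),\qquad N=\{x:\xi(x)=0\},$$
$$\Theta(\varepsilon)=\varepsilon\,\big|\{x\in N:G(x)\ge\varepsilon\}\big| .$$

**Theorem 6.4.** *$\Theta(\varepsilon)\to0$ as $\varepsilon\to0$.*

We first show that $\Theta$ is small on average over scales. We then use (4) to show that no single scale can be exceptional.

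**Lemma 6.5.** *$\Theta$ is bounded, and $\sup_\varepsilon\int_{-w}^w\Theta(\varepsilon e^s)\,ds=o(w)$ as $w\to\infty$. Moreover, the vertices with any one fixed position contribute $o(1)$ to $\Theta(\varepsilon)$ as $\varepsilon\to0$.*

*Proof.* Varying the three lamps of $\xi$, with everything else fixed, produces a copy of $\mathbb Z^3$. Apply Hardy's inequality in each copy. A step in such a copy is a path of bounded length in our graph, and each edge lies on boundedly many of these paths. So for finitely supported $f$,
$$\sum_x\frac{f(x)^2}{1+|\xi(x)|^2}\le C\,\mathcal E(f).\tag{5}$$

For $0<a\le b$, let $\phi$ be the continuous function which vanishes on $[0,a/2]$, is linear on $[a/2,a]$, equals $\sqrt t$ on $[a,b]$, and is constant afterwards. Put $\Phi(t)=\int_0^t(\phi')^2$. The Cauchy–Schwarz inequality on each edge gives
$$\mathcal E(\phi(G))\le\mathcal E(G,\Phi(G))=\Phi(G(o))\le2+\tfrac14\log(b/a).$$
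Taking $a=b$ and applying (5) shows that $\Theta$ is bounded. In general we obtain
$$\sum_{a\le G(x)\le b}\frac{G(x)}{1+|\xi(x)|^2}\le C\big(1+\log(b/a)\big).\tag{6}$$

Now observe $\xi$ only at those steps of the walk at which the position is a given site $z$. There are infinitely many, since $d\le2$. We see a symmetric random walk $\xi_j$ whose steps generate $\mathbb Z^3$. The steps have finite variance, because the number of visits to three given sites during an excursion from $z$ has an exponential tail.

This walk is transient. So $G$ is summable over the vertices of $N$ with position $z$, which gives the last assertion. Also, by the law of the iterated logarithm, $\sum_j1/(1+|\xi_j|^2)=\infty$ almost surely.

Start from a vertex of $N$ with position $z$, and take $t$ steps. Collect $1/(1+|\xi|^2)$ after each step that ends with position $z$, but stop collecting upon the first return to $N$ with position $z$. The expected amount $K(t)$ does not depend on the starting vertex. By the preceding paragraph, $K(t)\to\infty$.

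Begin such a collection at every visit of the walk from $o$ to $N\cap\{a\le G\le b\}$. No step is collected twice, and every collected step has $a\kappa^{-t}\le G\le b\kappa^t$. So (6) gives
$$K(t)\sum_{x\in N,\ a\le G(x)\le b}G(x)\le C\big(1+\log(b/a)+2t\log\kappa\big).$$
Take $a=\varepsilon e^{-w}$ and $b=\varepsilon e^w$. Since $t$ is arbitrary, the sum on the left is $o(w)$, uniformly in $\varepsilon$. The integral in the lemma equals $\sum_{x\in N}(\min(G(x),b)-a)^+$, which is at most that sum plus $\Theta(b)$. □

**Lemma 6.6.** *For each site $i$, the vertices with $\eta(i)=0$ contribute $o(1)$ to $\Theta(\varepsilon)$ as $\varepsilon\to0$.*

*Proof.* Fix $j\ge1$, and kill the walk when lamp $i$ reaches $j$. This happens almost surely. Let $G'$ be the Green function of the killed walk. By reflection, $G'(x)=G(x)-G(\bar x)$ when $\eta(i)<j$, where $\bar x$ has $2j-\eta(i)$ in place of $\eta(i)$. We claim that
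$$\big|\{x\in N:G'(x)\ge\varepsilon\}\big|=o(1/\varepsilon).\tag{7}$$

Let $\phi$ rise linearly from 0 to 1 on $[\varepsilon/2,\varepsilon]$ and be constant on either side. For small $\varepsilon$ we have $\mathcal E(G',\phi(G'))=1$, and every edge contributes a non-negative amount.

For each edge $e$ along which the walk can be killed, let $x_e$ be its end with $\eta(i)=j-1$. Since killing is certain, $\sum_eG'(x_e)=1$. These edges therefore contribute $1-o(1)$ to $\mathcal E(G',\phi(G'))$. The remaining edges contribute $o(1)$ to it, and hence $o(1/\varepsilon)$ to $\mathcal E(\phi(G'))$. The killing edges contribute at most $|\{e:G'(x_e)\ge\varepsilon/2\}|=o(1/\varepsilon)$ to $\mathcal E(\phi(G'))$. Now (5) gives (7).

Let $x\in N$ have $\eta(i)=0$ and $G(x)\ge\varepsilon$. After discarding $o(1/\varepsilon)$ vertices, we may assume that $G'(x)<\varepsilon/2$ and that $i$ is not one of the three sites read by $\xi$. Then $G(\bar x)\ge\varepsilon/2$. By monotonicity, setting $\eta(i)$ to any of $0,\dots,2j$ gives a vertex of $N$ with $G\ge\varepsilon/2$. So these $x$ contribute at most $2\sup\Theta/(2j+1)$ to $\Theta(\varepsilon)$. Let $j\to\infty$. □

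**Lemma 6.7.** *Let $w\ge4$ be an integer and $k=w^2$. On $\mathbb R^k$, let $f(\nu)=\int e^{-\sum s_i\nu_i^2}\,M(ds)$, where $M$ is a non-zero finite measure on $(0,\infty)^k$. Then $\vartheta(\varepsilon)=\varepsilon\,\mathrm{Vol}\{f\ge\varepsilon\}$ satisfies*
$$\vartheta(\varepsilon)\le\frac{e^2}{w}\int_{-w}^w\vartheta(\varepsilon e^s)\,ds .$$

*Proof.* Fix a unit vector $v$. The function $t\mapsto-\log f(\sqrt t\,v)$ is concave and increases to infinity. Its inverse $t(\lambda)$, extended by 0 on the left, is therefore convex. In polar coordinates, $\vartheta(e^{-\lambda})$ is a constant times the average over $v$ of $e^{-\lambda}t(\lambda)^{k/2}$. It suffices to treat each $v$ with $t(\lambda)>0$.

A supporting line gives $t(\lambda+s)\ge t(\lambda)(1+\alpha s)$ for some $\alpha$. Thus $t(\lambda+s)\ge t(\lambda)(1+2s/k)$ on $[0,w]$ if $\alpha\ge2/k$, and on $[-w,0]$ otherwise. For $|s|\le w$,
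$$e^{-s}(1+2s/k)^{k/2}\ge e^{-2s^2/k}\ge e^{-2}.$$
Integrate over the appropriate interval. □

*Proof of Theorem 6.4.* Fix $w$, and fix $k=w^2$ sites of $\mathbb Z^d$. By Lemma 6.5 we may ignore the finitely many positions for which $\xi$ reads one of these sites. The rest of $N$ splits into copies of $\mathbb Z^k$, obtained by varying the $k$ chosen lamps.

On each copy, keep only the part of $G$ that comes from trajectories which have already visited all $k$ sites. By (4), this part extends to a function $f$ on $\mathbb R^k$ of the kind in Lemma 6.7. At lattice points $f\le G$, with equality when no coordinate is zero.

Let $n_1$ count the points of the copy with $G\ge\varepsilon$ and no zero coordinate. Let $n_0$ count those with $G\ge\varepsilon$ and some zero coordinate. Rounding coordinates away from zero, and then toward zero, gives
$$n_1\le\mathrm{Vol}\{f\ge\varepsilon\}\le n_1+2^kn_0 .$$
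By Lemma 6.6, the sum of $\vartheta(\varepsilon)$ over all the copies is therefore $\Theta(\varepsilon)+o(1)$. Lemma 6.7 now gives
$$\limsup_{\varepsilon\to0}\Theta(\varepsilon)\le\frac{e^2}{w}\,\sup_\varepsilon\int_{-w}^w\Theta(\varepsilon e^s)\,ds .$$
The right side tends to 0 as $w\to\infty$, by Lemma 6.5. □

Measure distance in $\mathbb Z^d$ by the sup norm. For $x=(\eta,z)$, let $s_R(x)$ be the number of sites $i$ within distance $R$ of $z$ for which $|\eta(i)|\le R$.

**Corollary 6.8.** *For each $R$, only $o(m)$ vertices of $D_m$ have $s_R\ge3$.*

*Proof.* Let $G(y,x)$ denote the Green function from $y$. Then $mG(x)=u_m(x)+\sum_y\mu_m(y)G(y,x)$, so $G\ge1/(\kappa m)$ on $D_m$. Setting three of the counted lamps to zero does not decrease $G$, and this map has bounded multiplicity. Apply Theorem 6.4 to each of the finitely many triples of offsets. □

### 6.3 Integer Lamps: The Boundary

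Write $u=u_m$ and $\mu=\mu_m$, and let $J=\{0<u\le1\}$. We will prove that $|J|=o(m)$.

Since $\Delta u\le1$, neighbors $x$ and $y$ satisfy $u(y)\le\kappa u(x)+1$. So every edge of $\partial D_m$ has an end in $J$. Also, within any fixed distance of $J$, the function $u$ is bounded independently of $m$. For large $m$ this neighborhood omits $o$, because $u(o)\ge(m-1)/\kappa$. We may therefore use $\Delta u=\mu$ near $J$.

Like $G$, the odometer is non-increasing in the absolute value of each lamp. Indeed, it is the increasing limit of the iteration
$$u\mapsto\Big(u+\frac{m\delta_o-1+\Delta u}{2\kappa}\Big)^+$$
started from 0. Each step preserves evenness and monotonicity in every lamp, since convolution with $(1,\kappa,1)$ preserves even unimodal sequences.

Given $K,\delta,R$, call $x=(\eta,z)$ *steep* if $u(x)\le K$, $|\eta(z)|>R$, and some change of $\eta(z)$ by $\pm1$ changes $u$ by more than $\delta$. Partition $V$ into lines by varying the current lamp. By monotonicity, each line has at most $4(\kappa K+1)/\delta$ steep vertices. A line that has one also contains at least $2R$ vertices of $D_m$. Hence
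$$\#\{\text{steep vertices}\}\le\frac{2(\kappa K+1)}{\delta R}\,m.\tag{8}$$

Varying the position with $\eta$ fixed gives a copy of $\mathbb Z^d$, which we call a *sheet*. Let $\Delta_0$ be the Laplacian within sheets. At a vertex $x\ne o$ with $u(x)\le K$,
$$\begin{aligned}|\Delta_0u-\mu|&\le2\delta&&\text{if }|\eta(z)|>R\text{ and }x\text{ is not steep},\\ \Delta_0u&\ge\mu&&\text{if }\eta(z)=0.\end{aligned}\tag{9}$$

The next lemma improves Corollary 6.8, on $J$, from three small lamps to one.

**Lemma 6.9.** *For each $r$, only $o(m)$ vertices of $J$ have $s_r\ge1$.*

*Proof.* We claim that for all $r$ and $\varepsilon>0$ there is an $R>r$ such that, for large $m$, at most $\varepsilon m$ vertices of $J$ have $1\le s_r=s_R\le2$.

Given such an $x$, set its one or two counted lamps to zero, obtaining $y$. By monotonicity $y\in D_m$. The distance from $x$ to $y$, and hence the multiplicity of this map, is bounded in terms of $r$. Within distance $R$ of the position of $y$, every lamp is zero or exceeds $R$ in absolute value. One or two are zero, and they lie within distance $r$.

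Fix $T$, let $K$ bound $u$ within $T$ steps of all such $y$, and take $\delta=\frac14$ and $R\ge2T+r$. By (8), at most $C(r,T)\,m/R$ of the $y$ lie within $T$ steps of a steep vertex.

For any other $y$, (9) gives $\Delta_0u\ge\frac12$ at each vertex of $D_m$ within $T$ steps of $y$ in its sheet. So there is a path of $T$ steps from $y$, inside the sheet, along which $u$ strictly increases. This path lies in $D_m$.

If the paths from $y$ and $y'$ meet, then $y'$ is in the same sheet as $y$, within distance $2T$. Its position is therefore within $r$ of one of the zero lamps near $y$. Thus each vertex lies on at most $2(2r+1)^d$ paths, and there are at most $2(2r+1)^dm/T$ paths in all. Choosing $T$ and then $R$ large proves the claim.

Apply the claim twice, to obtain $r<r_1<r_2$. If $s_r\ge1$ and $s_{r_2}\le2$, then $s_r=s_{r_1}$ or $s_{r_1}=s_{r_2}$. With Corollary 6.8, the count in the lemma is at most $2\varepsilon m+o(m)$. □

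Near most vertices of $J$, then, $u$ looks like the odometer of a sandpile on $\mathbb Z^d$.

**Lemma 6.10.** $|J|=o(m)$.

*Proof.* Fix a large integer $T$. For $x\in J$, let $Q(x,t)$ be the box of radius $t$ about $x$ in its sheet. Let $K$ bound $u$ on all the boxes $Q(x,40T)$, and take $\delta=1/T$ and $R\ge40T$.

Call $x\in J$ *good* if $s_R(x)=0$ and $Q(x,40T)$ contains no steep vertex. By (8) and Lemma 6.9, at most $o(m)+C(T)m/R$ vertices of $J$ are not good. In the rest of the proof, the constants $c$ and $C$ depend only on $d$.

Let $x$ be good, with position $z_0$. On $Q(x,40T)$ we have $u\ge0$ and $|\Delta_0u-\mu|\le2/T$, and at the center $u(x)\le1$. On this box $u$ differs by $O(T^2)$ from the non-negative $\Delta_0$-harmonic function with the same boundary values. Harnack's inequality in $\mathbb Z^d$ gives $u\le CT^2$ on $Q(x,20T)$. The interior difference estimate, with maxima taken over $Q(x,20T)$, then gives
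$$|\nabla u|\le C\big(T^{-1}\max u+T\max|\Delta_0u|\big)\le CT\qquad\text{on }Q(x,10T).\tag{10}$$
Here differences are taken within the sheet; see [16] for these standard estimates.

*The box $Q(x,2T)$ contains at least $cT^d$ vertices of $D_m$.* The function $u-|z-z_0|_2^2/(4d)$ is $\Delta_0$-subharmonic on $D_m\cap Q(x,T)$. It is positive at $x$ and non-positive off $D_m$. By the maximum principle, $u\ge T^2/(4d)$ somewhere on the boundary of $Q(x,T)$. By (10), $u$ is positive within distance $cT$ of that point.

*The box $Q(x,4T)$ contains at most $CT^{d-1}$ vertices of $J$.* For a coordinate vector $e$, put $v(z)=u(z+e)-u(z)$, suppressing $\eta$. Let $F(t)=\sqrt{1+t^2}$. Then
$$\Delta_0F(v)(z)=F'(v(z))\,\Delta_0v(z)+\sum_{z'\sim z}\Big[F(v(z'))-F(v(z))-F'(v(z))\big(v(z')-v(z)\big)\Big].$$
If $v(z)>0$ then $\mu(z+e)=1$, and if $v(z)<0$ then $\mu(z)=1$. So $F'(v(z))(\mu(z+e)-\mu(z))\ge0$, and the first term on the right is at least $-4/T$. Each bracket is non-negative by convexity.

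At a vertex of $J$ we have $\Delta_0u\ge\frac12$, so $v(z)-v(z-e)\ge1/(2d)$ for some $e$. Both values lie in $[-\kappa-1,\kappa+1]$, so the corresponding bracket is at least $c$.

Take a cutoff $0\le\chi\le1$ which equals 1 on $Q(x,4T)$, vanishes off $Q(x,8T)$, and has $|\Delta_0\chi|\le C/T^2$. Multiply the displayed identity by $\chi$, sum over $z$ and $e$, and sum by parts. By (10),
$$c\,|J\cap Q(x,4T)|\le\sum_e\sum_zF(v)\,|\Delta_0\chi|+CT^{d-1}\le CT^{d-1}.$$

Finally, choose in each sheet a maximal set of good vertices at mutual distance greater than $4T$. Their boxes of radius $2T$ are disjoint, and their boxes of radius $4T$ cover all the good vertices. The two counts show that at most $C|D_m|/T\le Cm/T$ vertices are good. Let $m$, then $R$, then $T$ tend to infinity. □

It follows that $|\partial D_n|=o(n)$. Since $D_n\subset B_n$ and $n-|D_n|=\mu_n(V\setminus D_n)\le|\partial D_n|$, we also have $|\partial B_n|=o(n)$. Theorem 3.1 completes the proof of Theorem 6.1. □

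We have not decided whether $\mathbb Z_2\wr\mathbb Z^2$ has a shape, or whether having a shape can depend on the choice of generators.
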